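# Sharp Rates for Variable Metric Stochastic Block-Coordinate Descent on Regularized Problems with Power-Law Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth problems with a decaying Hessian spectrum, randomized block-coordinate descent (BCD) gains greatly from using Hessian blocks as its metric. We determine how much of this gain survives the worst separable convex regularizer when the data are Gaussian with covariance eigenvalues $j^{-a}$, $a>1$. If $\tau\le n/2$ of the $n$ coordinates are sampled uniformly, one exact step removes in expectation a fraction
$$\exp\Big(-2\sqrt{(a-1)\log n\,\log(n/\tau)}\Big)$$
of the objective gap, up to a fixed power of $(n/\tau)\log n$. The LASSO shows that no sampling chosen from the data matrix does better. For separable quadratic regularizers the sharp rate has $1-1/a$ in place of $a-1$. Thus, for $\tau=n^{1-o(1)}$, inexact variable metric BCD needs $n^{o(1)}$ epochs where earlier bounds require about $n^{a-1}$, but it cannot match the unregularized rate.

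## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\sum_{i=1}^n\psi_i(x_i),\qquad f(x)=g(Ax),\tag{1}$$
in which $A\in\mathbb R^{m\times n}$, the loss $g$ is $\nu$-strongly convex with a $1$-Lipschitz gradient, and each $\psi_i$ is closed, proper and convex. Examples are the LASSO and the dual of the support vector machine without offset.

Lee and Wright [7] analyzed randomized BCD for regularized problems, allowing a variable metric and inexact subproblem solutions. They proved that the benefit of sampling by Lipschitz constants [14] survives the addition of a regularizer. Their experiments showed a further benefit from taking the metric to be a block of the Hessian, which their bounds do not quantify. We ask whether this second benefit also survives every regularizer.

We answer the question for the power-law model
$$A=\Lambda\Gamma,\qquad \Lambda=\operatorname{diag}(1,2^{-a/2},\dots,m^{-a/2}),\qquad a>1,\qquad 2n\le m\le n^2,\tag{2}$$
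where $\Gamma$ has independent $N(0,1)$ entries. Then $A^\top A$ is the Gram matrix of $n$ independent points with covariance eigenvalues $j^{-a}$. Only $A$ is random. The loss, the regularizer and the starting point may all be chosen after seeing it.

Each iteration updates a set of $\tau\le n/2$ coordinates, and an epoch is $n/\tau$ iterations. Write
$$q=\frac{\tau}{n},\qquad \ell=\log n,\qquad \Pi=\frac{\ell}{q},\qquad \mathcal E(\sigma)=\exp\Big(2\sqrt{\sigma\,\ell\,\log(1/q)}\Big).$$

Up to logarithmic factors, $A^\top A$ has trace $n$ and smallest eigenvalue $n^{1-a}$. For least squares without a regularizer, volume sampling [17] therefore halves the gap in about $q^{-a}$ iterations. With a regularizer, the bounds of [7, 16] give about $n^{a-1}$ epochs, and acceleration [9] gives about $n^{(a-1)/2}$. Our contributions are the following, each up to a power of $\Pi$.

1. With uniform sampling, $\mathcal E(a-1)$ iterations halve the expected gap for every separable convex regularizer. Inexact solutions and line search are allowed.
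2. The corresponding Q-linear rate is sharp, including the constant in the exponent. No sampling that depends only on $A$ improves it.
3. For separable quadratic regularizers, the sharp quantity is $\mathcal E(1-1/a)$. Since $\mathcal E(a-1)=\mathcal E(1-1/a)^{\sqrt a}$, a kink can slow a step far more than any curvature can.
4. The loss persists over many steps: some LASSO problems require $\mathcal E(1-1/a)$ exact iterations.

These results count outer iterations and do not include the cost of the subproblems. They are informative for large blocks, when $\log(n/\tau)$ is small compared with $\log n$.

Section 2 describes the method and the properties of the data. Section 3 proves the guarantees and Section 4 the matching lower bounds. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 Algorithm and Data

Given $x\in\operatorname{dom}F$, put
$$\phi_i(z)=\nabla_if(x)\,z+\psi_i(x_i+z)-\psi_i(x_i),\qquad \phi(u)=\sum_i\phi_i(u_i).$$
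Algorithm 1 is the method of [7], except that a new block is drawn at every iteration, as in [5, 16]. We write $[n]=\{1,\dots,n\}$, and $A_S$ for the columns of $A$ indexed by $S$.

> **Algorithm 1.** Given $\beta,\gamma\in(0,1)$, $\eta\in[0,1)$ and $x^0\in\operatorname{dom}F$, do the following for $k=0,1,\dots$, with $x=x^k$.
>
> 1. Draw a set $S\subseteq[n]$, and choose $H$ with $\nu A_S^\top A_S\preceq H\preceq A_S^\top A_S$.
> 2. Among vectors supported on $S$, find $u$ at which $\phi(u)+\frac12u_S^\top Hu_S$ is at most $1-\eta$ times its minimum.
> 3. Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x+\alpha u)\le F(x)+\gamma\alpha\phi(u)$, and set $x^{k+1}=x+\alpha u$.

The Hessian block $A_S^\top\nabla^2g(Ax)A_S$ is an admissible $H$ whenever it exists. To measure progress, define
$$Q(u)=\phi(u)+\tfrac12\|Au\|^2,\qquad G(S)=-\min_{\operatorname{supp}u\subseteq S}Q(u),\qquad G=G([n]).$$
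The minima are attained, because $A$ has full column rank almost surely.

**Definition 1.** For a random set $S$, let $\rho_{\rm cvx}$ be the infimum of $\mathbb E\,G(S)/G$ over all closed convex $\phi_i$ with $\phi_i(0)=0$ and $G>0$. Let $\rho_{\rm quad}$ be the same infimum restricted to $\phi_i(z)=c_iz+\frac12D_iz^2$ with $D_i\in[0,\infty]$. The value $D_i=\infty$ fixes coordinate $i$. The law of $S$ may depend on $A$, but not on $\phi$.

For least squares, $Q(u)=F(x+u)-F(x)$. Hence $1-\rho_{\rm cvx}$ is exactly the worst Q-linear factor of block minimization. The same quantity controls the general method.

**Lemma 1.** *If the sets are independent copies of $S$, Algorithm 1 satisfies*
$$\mathbb E[F(x^{k+1})-F^*\mid x^k]\le\big(1-\beta\gamma(1-\gamma)(1-\eta)\nu^2\rho_{\rm cvx}\big)\,(F(x^k)-F^*).$$

*Proof.* Step 2 gives $\phi(u)\le-(1-\eta)G(S)$ and $\phi(u)\le-\frac\nu2\|Au\|^2$. For $\alpha\in[0,1]$ it follows that
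$$F(x+\alpha u)-F(x)\le\alpha\phi(u)+\tfrac12\alpha^2\|Au\|^2\le\alpha(1-\alpha/\nu)\phi(u).$$
The accepted step is therefore at least $\beta(1-\gamma)\nu$, and $F$ decreases by at least $\beta\gamma(1-\gamma)(1-\eta)\nu G(S)$. Strong convexity of $g$ and convexity of $\phi$ give $Q(\nu w)\le\nu(F(x+w)-F(x))$ for all $w$. Thus $G\ge\nu(F(x)-F^*)$. ∎

From now on, $C$ denotes a constant depending only on $a$, whose value may change between occurrences, and $n$ exceeds a threshold depending only on $a$. Since $\Pi\ge\ell$, constant factors can be absorbed into powers of $\Pi$.

Let $V_r$ be $\Gamma$ with all rows after the first $r$ set to zero, and let $A_{>r}=A-\Lambda V_r$. We regard the columns of $V_r$ as vectors in $\mathbb R^r$ when convenient. For $w\ne0$, put $s(w)=\|w\|_1^2/\|w\|^2$, which lies between $1$ and the number of nonzero entries of $w$. A *slab* is a set $\{v:|y^\top v|\le\delta\}$.

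**Lemma 2.** *There is $C_0=C_0(a)$ such that the following hold with probability at least $1-n^{-2}$.*

*(a) All entries of $\Gamma$ have magnitude at most $C_0\sqrt\ell$.*

*(b) For all $w$ and all integers $r\ge0$,*
$$\|A_{>r}w\|^2\le C_0(r+1)^{1-a}\|w\|^2+C_0\ell(r+1)^{-a}\|w\|_1^2.$$

*(c) For all $w\neq0$, $\ \|Aw\|^2\ge C_0^{-1}(\ell\,s(w))^{1-a}\|w\|^2$.*

*(d) For all $R,J\in[n]$, every intersection of $J$ slabs in $\mathbb R^R$ with standard Gaussian measure at most $1/n$ contains at most $C_0JR\ell$ columns of $V_R$.*

The proof uses standard estimates and is given in Appendix A.

## 3 Convergence Analysis

This section uses only properties (a)–(d) of $A$. Fix $\phi$ with $G>0$, and let $d\neq0$ minimize $Q$.

The plan is to split $d$ at random into groups of coordinates. Each piece makes a large error in the leading rows of $A$, and we cancel most of that error by adjusting entries within the same group. The cancellation can fail in a few directions. Each such direction is removed by using one more group, at the cost of a factor $q$ in probability. Property (d) limits the number of these directions.

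### 3.1 Two Lemmas

In the *convex case* of Definition 1, set $c_i=\phi_i(d_i)/d_i$, with $c_i=0$ when $d_i=0$. Convexity gives
$$\phi_i(z)\le c_iz\quad\text{for $z$ between $0$ and $d_i$, with equality at $z=d_i$.}\tag{3}$$
In the *quadratic case*, $c$ is the vector of linear coefficients.

**Lemma 3.** *Let $K\ge1$ and $\kappa\ge4$. Suppose that $u_i=t_id_i$, where $t_i\in[0,2]$ in the convex case and $t_i^2\le\kappa$ in the quadratic case. If*
$$c^\top u\le c^\top d/K\qquad\text{and}\qquad\|Au\|^2\le\kappa\|Ad\|^2,$$
*then $G(S)\ge G/(K^2\kappa)$ for every $S\supseteq\operatorname{supp}u$.*

*Proof.* Let $\epsilon=1/(K\kappa)$, and take $D=0$ in the convex case, where (3) applies to $\epsilon u$. In both cases,
$$Q(\epsilon u)\le\frac\epsilon K\,c^\top d+\frac{\epsilon^2\kappa}2\Big(\|Ad\|^2+\sum_{i:\,d_i\ne0}D_id_i^2\Big)=\frac\epsilon K\,Q(d).\qquad∎$$

The next lemma says that any large set of columns is well spread outside a subspace of small dimension, even after an arbitrary extra row $c$ is appended.

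**Lemma 4.** *Let $R,J\in[n]$, and let $v_i$ be the columns of $V_R$. Let $\delta_1,\dots,\delta_J>0$ have product at most $1/n$. Let $T\subseteq[n]$ have size $N>2C_0JR\ell$, and let $c\in\mathbb R^n$. There are $j\in[J]$ and a subspace $W\subseteq\mathbb R^R$ with $\dim W\le j$ such that, for every $(y,\zeta)\in\mathbb R^R\times\mathbb R$, the set*
$$T(y,\zeta)=\big\{i\in T:\ |y^\top v_i+\zeta c_i|\ge\tfrac12\delta_j\operatorname{dist}(y,W)\big\}$$
*has at least $N/(4J)$ elements.*

*Proof.* We first find $j\in[J]$ and a subspace $B$ of dimension $j-1$ such that
$$\#\{i\in T:\ |y^\top v_i|\ge\delta_j\operatorname{dist}(y,B)\}>N/(2J)\quad\text{for all }y.\tag{4}$$
Suppose there is no such pair. Then we can successively choose $y_1,\dots,y_J$, each at distance $1$ from the span of its predecessors, with $|y_j^\top v_i|<\delta_j$ for all but at most $N/(2J)$ indices in $T$. The intersection of these $J$ slabs contains at least $N/2$ columns. For a standard Gaussian $v$, the variable $y_j^\top v$ has variance $1$ conditional on the preceding ones. The intersection therefore has measure at most $\prod_j(2\delta_j/\sqrt{2\pi})\le1/n$, which contradicts (d).

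Now let $p(y)$ be the $\lceil N/(4J)\rceil$-th largest of the numbers $|y^\top v_i+c_i|$, $i\in T$. This function is a minimum of finitely many nonnegative polyhedral convex functions, so it has a minimizer $y^\circ$. Set $W=B+\mathbb Ry^\circ$.

For any $y$, fewer than $N/(4J)$ indices satisfy $|y^\top v_i+c_i|>p(y)$, and the same is true for $y^\circ$. Some index counted in (4) for $y-y^\circ$ avoids both exceptional sets. The triangle inequality at that index gives
$$\delta_j\operatorname{dist}(y,W)\le\delta_j\operatorname{dist}(y-y^\circ,B)\le p(y)+p(y^\circ)\le2p(y).$$
This proves the claim for $\zeta=1$. Scaling gives every $\zeta\ne0$, and (4) gives $\zeta=0$. ∎

### 3.2 Uniform Sampling

**Theorem 1.** *Suppose that $A$ satisfies (a)–(d), and let $S$ be uniform among the subsets of $[n]$ of size $\tau\le n/2$. Then*
$$\rho_{\rm cvx}\ge\frac{\Pi^{-C}}{\mathcal E(a-1)},\qquad \rho_{\rm quad}\ge\frac{\Pi^{-C}}{\mathcal E(1-1/a)}.$$

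*Proof.* Write $s=s(d)$, and let $d_S$ be $d$ with the entries outside $S$ set to zero.

Suppose first that $s\le\Pi^{10}$. Properties (b) and (c) give $\|Ad_S\|^2\le\kappa\|Ad\|^2$ for all $S$, with $\kappa=\Pi^C$. Using (3) with $\epsilon=q/\kappa$, we obtain
$$\mathbb E\,Q(\epsilon d_S)\le\epsilon q\,c^\top d+\tfrac12\epsilon^2\kappa\|Ad\|^2=\epsilon q\,Q(d).$$
Thus $\mathbb E\,G(S)\ge\Pi^{-C}G$, which suffices for both classes. Assume from now on that $s>\Pi^{10}$, so that also $n>\Pi^{10}$.

*Step 1: parameters.* Let $\sigma=a-1$ in the convex case and $\sigma=1-1/a$ in the quadratic case. Set
$$J=\Big\lceil2\sqrt{\sigma\ell/\log(1/q)}\Big\rceil+1,\quad \delta_j=q^{(J-j)/(2\sigma)},\quad R=\lfloor s/\Pi^{10}\rfloor,\quad K=\lceil\Pi^3\rceil.$$
Then $J\le C\sqrt\ell\le\ell$ and $\prod_j\delta_j=q^{J(J-1)/(4\sigma)}\le1/n$.

Let $\theta_1\ge\dots\ge\theta_n$ be the magnitudes of the entries of $d$, and choose $N$ to maximize $N\theta_N$. Let $T$ index $N$ largest entries, and put $\theta=\theta_N$. Since $\theta_i\le N\theta/i$ and $\|d\|^2\ge N\theta^2$,
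$$N\theta\ge\frac{\|d\|_1}{2\ell},\qquad N\ge\frac s{4\ell^2}\ge\frac{R\,\Pi^{10}}{4\ell^2}.\tag{5}$$
Lemma 4 therefore applies and provides $j$ and $W$. Put $\delta=\delta_j$ and
$$\omega=\begin{cases}1&\text{in the convex case,}\\ \delta^{-(a-1)/a}&\text{in the quadratic case,}\end{cases}\qquad r=\lfloor\omega^2\delta^2s/\Pi^{14}\rfloor.$$
In both cases $\omega\ge1$ and $\omega\delta\le1$, so $r\le R$. Moreover,
$$\omega^2+(\omega\delta)^{-2(a-1)}\le2\delta^{-2\sigma}.\tag{6}$$

*Step 2: a random partition.* Assign the coordinates independently and uniformly to groups $I_1,\dots,I_K$. Put $\xi^b=d_{I_b}-d/K$, so that $\sum_b\xi^b=0$. We claim that, with probability at least $1/2$, the following hold for all $b$:

- (P1) $|I_b|\le(1+1/\ell)\,n/K$.
- (P2) $|I_b\cap T(y,\zeta)|\ge N/(8JK)$ for all $(y,\zeta)$.
- (P3) $\|V_r\xi^b\|^2\le C\ell r\|d\|^2$ and $\|A_{>r}\xi^b\|^2\le C\ell(r+1)^{1-a}\|d\|^2$.

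By Chebyshev's inequality, (P1) fails with probability at most $K^2\ell^2/n\le1/8$.

Each set $T(y,\zeta)$ is cut from the points $(v_i,c_i)\in\mathbb R^{R+1}$ by a union of two half-spaces. By Sauer's lemma there are at most $(n+1)^{2R+4}$ such sets. By the Chernoff bound, (P2) fails with probability at most $K(n+1)^{2R+4}e^{-N/(32JK)}$. This is at most $1/8$, because (5) gives $N/(32JK)\ge R\Pi^4/256$.

For any matrix $X$ with columns $X_i$, independence gives $\sum_b\mathbb E\|X\xi^b\|^2\le\sum_id_i^2\|X_i\|^2$. By (a) and Markov's inequality, each part of (P3) fails with probability at most $1/8$. This proves the claim. Fix a partition satisfying (P1)–(P3).

*Step 3: cancellation within a group.* Consider the compact convex set
$$Z_b=\{(V_Re,\ c^\top e):\ \operatorname{supp}e\subseteq T\cap I_b,\ \|e\|_\infty\le\omega\theta\}.$$
By (P2) and (5), its support function at $(y,\zeta)$ satisfies
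$$\omega\theta\sum_{i\in T\cap I_b}|y^\top v_i+\zeta c_i|\ \ge\ \frac{\omega\delta N\theta}{16JK}\operatorname{dist}(y,W)\ \ge\ \varrho\operatorname{dist}(y,W),\qquad \varrho:=\frac{\omega\delta\|d\|_1}{\Pi^6}.$$
The last expression is the support function of $\{(z,0):z\in W^\perp,\ \|z\|\le\varrho\}$, so $Z_b$ contains this set.

By (P3) and the choice of $r$, we have $\|V_r\xi^b\|\le\varrho$. Writing $P$ for orthogonal projection in $\mathbb R^R$, we obtain $e^b$ supported on $T\cap I_b$ with
$$V_Re^b=-P_{W^\perp}V_r\xi^b,\qquad c^\top e^b=0,\qquad |e^b_i|\le\omega|d_i|.$$
Set $w^b=d_{I_b}+e^b$. Then
$$Aw^b=\frac{Ad}K+\Lambda z^b+h^b,\qquad z^b:=P_WV_r\xi^b,\qquad h^b:=A_{>r}\xi^b+A_{>R}e^b.\tag{7}$$
We bound the first term of $h^b$ by (P3), using $r+1\ge\omega^2\delta^2s/\Pi^{14}$. We bound the second by (b), using $R+1\ge s/\Pi^{10}$. Together with (6) and (c), this gives
$$\|h^b\|^2\le\Pi^C\big((\omega\delta)^{-2(a-1)}+\omega^2\big)s^{1-a}\|d\|^2\le\Pi^C\delta^{-2\sigma}\|Ad\|^2.\tag{8}$$

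*Step 4: cancellation between groups.* Consider the linear program
$$\min_t\ \sum_bt_b\,c^\top w^b\qquad\text{subject to}\qquad t\ge0,\quad\sum_bt_b=1,\quad\sum_bt_bz^b=0.$$
The point $t_b\equiv1/K$ is feasible and has value $c^\top d/K$. Since the $z^b$ lie in $W$, an optimal vertex has at most $j+1$ nonzero entries.

For such a vertex, put $u=\sum_bt_bw^b$. Then $c^\top u\le c^\top d/K$, and (7) gives $Au=Ad/K+\sum_bt_bh^b$. Also $|u_i|\le2\omega|d_i|$, and $u_i$ lies between $0$ and $2d_i$ when $\omega=1$. By (6) and (8), Lemma 3 applies with $\kappa=\Pi^C\delta^{-2\sigma}$. Hence there are $j+1$ groups such that every $S$ containing them satisfies
$$G(S)\ge\Pi^{-C}\delta^{2\sigma}G=\Pi^{-C}q^{J-j}G.\tag{9}$$

*Step 5: sampling.* We generate $S$ from the random partition. Independently select $K_0=\lfloor qK/(1+1/\ell)\rfloor$ of the groups uniformly. If their union has at most $\tau$ elements, let $S$ be a uniformly chosen superset of size $\tau$. Otherwise let $S$ be a uniform set of size $\tau$. The law of $S$ is invariant under permutations of $[n]$, so it is uniform.

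Under (P1), $S$ contains all selected groups. Since $qK\ge\ell^3$, any $j+1$ specified groups are all selected with probability at least
$$\Big(\frac{K_0-J}K\Big)^{j+1}\ge q^{j+1}(1-2/\ell)^{J+1}\ge\tfrac12q^{j+1}.$$
With Step 2 and (9), this gives $\mathbb E\,G(S)\ge\Pi^{-C}q^{J+1}G$. Finally, $q^{J+1}\ge q^3/\mathcal E(\sigma)$. ∎

Combining Theorem 1 with Lemmas 1 and 2 gives the iteration bound.

**Corollary 1.** *With probability at least $1-n^{-2}$ over $A$, the following holds for all $g$, $\psi_i$, $x^0$ and $\tau\le n/2$. Algorithm 1 with uniform sampling satisfies $\mathbb E\,F(x^k)-F^*\le\epsilon\,(F(x^0)-F^*)$ whenever*
$$k\ge\frac{\Pi^C\,\mathcal E(a-1)}{\beta\gamma(1-\gamma)(1-\eta)\nu^2}\log\frac1\epsilon.$$

For $\tau=n^{1-t}$, the numerator is $n^{2\sqrt{(a-1)t}+Ct+o(1)}$. For small fixed $t>0$, this improves on both the plain and the accelerated bounds of Section 1 by a power of $n$.

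## 4 Lower Bounds for Arbitrary Sampling

We now show that the exceptional directions of Lemma 4 occur. The construction ties one coordinate to $J$ others, with strengths that decrease geometrically. Each tie that a block is to release costs it a factor $q$ in probability.

Fix $\sigma\in\{a-1,\,1-1/a\}$. In this section, $J$ is the largest integer with
$$q^{-J}\le\Pi^{-C_1}\mathcal E(\sigma),\tag{10}$$
where $C_1=C_1(a)$ is chosen in the next proof. Then $J\le C\sqrt\ell$ and $q^J\le\Pi^C/\mathcal E(\sigma)$.

Call an ordered tuple $(i_0,\dots,i_J)$ of distinct indices *tied* if there are a set $T$ disjoint from it, a number $\lambda\ge0$, and a vector $d$ supported on $I=T\cup\{i_0,\dots,i_J\}$ with the following properties. First, $\lambda=0$ if $\sigma=1-1/a$. Second,
$$d_{i_0}=\dots=d_{i_J}=1,\qquad \lambda\|d_T\|_1\le\tfrac12,\qquad\|Ad\|^2\le\Pi^Cq^J.\tag{11}$$
Third, for every $u$ supported on $I$ and every $j\in[J]$,
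$$|u_{i_0}-u_{i_j}|\le\Pi^Cq^{-j/2}\|Au\|+\lambda\|u_T\|_1,\qquad|u_{i_0}|\le\Pi^Cq^{-J/2}\|Au\|.\tag{12}$$

**Lemma 5.** *For suitable constants $C_1$ and $C$, the following holds when $J\ge1$. Outside an event of probability $2n^{-3}$, if $A$ satisfies (a)–(c), then at least half of all tuples are tied.*

*Proof.* For $j\in[J]$, set
$$r_j=\lceil\ell^2q^{-j/(a-1)}\rceil,\qquad R=r_J,\qquad\delta_j=\Pi^{-2}q^{(J-j)/(2\sigma)}.$$
For a constant $C_2=C_2(a)$,
$$\log(16R)+\sum_j\log\frac3{\delta_j}\le\frac{J^2\log(1/q)}{4\sigma}+C_2J\log\Pi\le\frac{\big(J\log(1/q)+2\sigma C_2\log\Pi\big)^2}{4\sigma\log(1/q)}.$$
Choose $C_1\ge2\sigma C_2$. By (10), the right-hand side is then at most $\ell$, so
$$n\prod_j(\delta_j/3)\ge16R.\tag{13}$$
In particular, $R\le n$. Fix a tuple, and let $v_i$ be the columns of $V_R$. We construct $T$ and $d$ in three stages, using the singular value bound (S) from Appendix A.

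First, with probability at least $1-e^{-r_j/32}$, the first $r_j$ rows of $(v_{i_0},\dots,v_{i_J})$ have smallest singular value at least $\sqrt{r_j}/2$. In that case there is $y_j$, supported on those rows, with
$$y_j^\top v_{i_0}=1,\quad y_j^\top v_{i_j}=-1,\quad y_j^\top v_{i_l}=0\ \ (l\ne0,j),\quad\|y_j\|\le3/\sqrt{r_j}.$$
Take the solution of least norm, which depends only on the columns in the tuple.

Second, consider the at least $n/2$ columns outside the tuple. Šidák's inequality [18] states that the Gaussian measure of an intersection of slabs is at least the product of their measures. Each of these columns therefore satisfies
$$|y_j^\top v_i|\le\delta_j\|y_j\|\quad\text{for all }j\in[J]\tag{14}$$
with probability at least $\prod_j(\delta_j/3)$, independently of the others. By (13) and the Chernoff bound, at least $4R$ of them do so with probability at least $1-e^{-R}$. Let $T$ consist of the first $4R$ such indices.

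Third, let $Y=\operatorname{span}(y_1,\dots,y_J)$, and let $X$ be the matrix with columns $v_i$, $i\in T$. Condition on the columns in the tuple and on all projections $P_Yv_i$. These determine $T$ and the space $\ker(P_YX)$, whose dimension is at least $3R$. The restriction of $X$ to this space is a standard Gaussian map into $Y^\perp$, whose dimension is at most $R$. With probability at least $1-e^{-R/50}$, this map has a right inverse of norm at most $2/\sqrt R$.

The vector $z=\sum_lv_{i_l}$ lies in $Y^\perp$. We can therefore choose $d_T$ with $Xd_T=-z$ and $\|d_T\|\le2\|z\|/\sqrt R$. Setting $d_{i_l}=1$ for all $l$ gives $V_Rd=0$.

Since $r_j\ge\ell^2$, the three stages together fail with probability at most $n^{-3}$. By Markov's inequality, they succeed for at least half of the tuples, except with probability $2n^{-3}$. It remains to check that each successful tuple is tied.

By (a), $\|z\|\le C(J+1)\sqrt{\ell R}$, so $\|d\|\le C\ell$. Since $|I|\le5R$, we also have $\|d\|_1\le C\ell\sqrt R$. Property (b) now gives
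$$\|Ad\|^2=\|A_{>R}d\|^2\le C\ell^3R^{1-a}\le\Pi^Cq^J.$$
For $u$ supported on $I$, property (c) gives
$$\|u\|\le C(\ell R)^{(a-1)/2}\|Au\|,\tag{15}$$
which implies the second inequality in (12). Next,
$$y_j^\top V_Ru=u_{i_0}-u_{i_j}+\sum_{i\in T}(y_j^\top v_i)u_i,\qquad |y_j^\top V_Ru|\le\|y_j\|\,r_j^{a/2}\|Au\|.$$
With (14), these yield
$$|u_{i_0}-u_{i_j}|\le3r_j^{(a-1)/2}\|Au\|+3\delta_jr_j^{-1/2}\|u_T\|_1.\tag{16}$$
Note that $r_j^{(a-1)/2}\le\Pi^Cq^{-j/2}$ and $q^{(J-j)/(a-1)}\le2r_j/R$.

If $\sigma=a-1$, then $3\delta_jr_j^{-1/2}\le\lambda:=5/(\Pi^2\sqrt R)$, and $\lambda\|d_T\|_1\le C\ell/\Pi^2\le1/2$.

If $\sigma=1-1/a$, then $\delta_j\le(2r_j/R)^{a/2}$. By (15) and $\|u_T\|_1\le2\sqrt R\|u\|$, the last term of (16) is at most $C(\ell r_j)^{(a-1)/2}\|Au\|$. We may therefore take $\lambda=0$.

In both cases, (11) and (12) hold. ∎

Below, a LASSO problem is $F(x)=\frac12\|Ax-b\|^2+\mu\|x\|_1$ with $\mu>0$ and $F(0)>F^*$. Exact block minimization on it is Algorithm 1 with $H=A_S^\top A_S$, $\eta=0$ and $\gamma\le1/2$.

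**Theorem 2.** *With probability at least $1-1/n$ over $A$, the following hold for every $\tau\le n/2$.*

1. *Every random set $S$ with $|S|\le\tau$ satisfies*
$$\rho_{\rm cvx}\le\frac{\Pi^C}{\mathcal E(a-1)},\qquad\rho_{\rm quad}\le\frac{\Pi^C}{\mathcal E(1-1/a)}.$$
*The first inequality is witnessed by a LASSO problem at $x=0$.*

2. *Let $S_0,\dots,S_{k-1}$ be random sets of size at most $\tau$, with any joint law. There is a LASSO problem on which exact minimization over these sets, started at $x^0=0$, satisfies*
$$F(0)-\mathbb E\,F(x^k)\le\frac{k\,\Pi^C}{\mathcal E(1-1/a)}\,\big(F(0)-F^*\big).$$

*Proof.* By a union bound, the conclusions of Lemmas 2 and 5 hold for all $\tau$ and both values of $\sigma$ with the stated probability. If $J<1$, then $\mathcal E(\sigma)\le\Pi^C$ and the claims for that $\sigma$ are trivial. Assume $J\ge1$.

*Choice of the tuple.* Let $j(S)$ be the least $j\in[J]$ with $i_j\notin S$, or $J$ if there is none. For a tied tuple, (12) shows that every $u$ supported on $S\cap I$ satisfies
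$$u_{i_0}-\lambda\|u_T\|_1\le\Pi^Cq^{-j(S)/2}\|Au\|.\tag{17}$$
For fixed $S$ and a uniformly random tuple, the event $j(S)=j$ requires $i_1,\dots,i_{j-1}\in S$, so it has probability at most $q^{j-1}$. The average of $q^{-j(S)}$ over all tuples is therefore at most $J/q\le\Pi$. Since at least half the tuples are tied, some tied tuple satisfies
$$\sum_{t<k}\mathbb E\,q^{-j(S_t)}\le2k\Pi.\tag{18}$$
For Part 1, we use this with $k=1$ and $S_0=S$.

*The instance.* Take $\mu\ge\lambda$, and define $c$ by
$$c_{i_0}=-\mu-1,\qquad c_{i_j}=-\mu\ \ (j\in[J]),\qquad c_i=-(\mu-\lambda)\operatorname{sign}d_i\ \ (i\in T),$$
with $c_i=0$ outside $I$. Since $A$ has full column rank, there is $b$ with $A^\top b=-c$. The resulting LASSO problem satisfies
$$F(x)-F(0)\ge\tfrac12\|Ax\|^2-x_{i_0}+\lambda\|x_T\|_1,\tag{19}$$
with equality on the ray through $d$. Minimizing along that ray and using (11), we obtain
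$$F(0)-F^*\ge\frac1{8\|Ad\|^2}\ge\Pi^{-C}\mathcal E(\sigma).\tag{20}$$

By (19), the set $\{F\le F(0)\}$ lies in a bounded set that does not depend on $\mu$. Take $\mu$ larger than $\|A^\top Ax\|_\infty$ throughout this bounded set. The optimality conditions then show that exact block minimization from $0$ keeps every coordinate outside $I$ at zero.

*Part 1.* Apply (19) and (17) to the block minimizer $u$ at $x=0$:
$$G(S)\le\Pi^Cq^{-j(S)/2}\|Au\|-\tfrac12\|Au\|^2\le\Pi^Cq^{-j(S)}.$$
By (18), $\mathbb E\,G(S)\le\Pi^C$. Dividing by (20) with $\sigma=a-1$ proves the first inequality.

For the second, take $\sigma=1-1/a$, so that $\lambda=0$. Let $\phi(u)=-u_{i_0}$, with all coordinates outside $I$ fixed. This belongs to the quadratic class, and the same bounds on $G(S)$ and $G$ hold.

*Part 2.* Take the LASSO problem with $\sigma=1-1/a$. Put $u^t=x^{t+1}-x^t$ and $\Delta=F(0)-F(x^k)$. Optimality of each block step gives $F(x^t)-F(x^{t+1})\ge\frac12\|Au^t\|^2$, so $\sum_{t<k}\|Au^t\|^2\le2\Delta$. By (19), (17) and the Cauchy–Schwarz inequality,
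$$\Delta\le x^k_{i_0}=\sum_{t<k}u^t_{i_0}\le\Pi^C\Big(\sum_{t<k}q^{-j(S_t)}\Big)^{1/2}(2\Delta)^{1/2}.$$
Hence $\Delta\le\Pi^C\sum_{t<k}q^{-j(S_t)}$. Taking expectations and using (18) and (20) completes the proof. ∎

If $\tau=n^{1-o(1)}$ and $\tau\le n/2$, then $\log\Pi=o(\log\mathcal E(\sigma))$. For uniform sampling, the two theorems then give, with probability tending to one,
$$\log\frac1{\rho_{\rm cvx}}\sim2\sqrt{(a-1)\log n\,\log\frac n\tau},\qquad\log\frac1{\rho_{\rm quad}}\sim2\sqrt{\Big(1-\frac1a\Big)\log n\,\log\frac n\tau}.$$
In this regime, the worst-case number of exact iterations needed to halve the expected gap in regularized least squares is $\exp\Theta\big(\sqrt{\log n\,\log(n/\tau)}\big)$.

Theorem 2 covers Lipschitz sampling, volume sampling, fixed partitions, and cyclic or shuffled orders. It does not cover rules that inspect the response $b$, the regularizer or the iterates.

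## 5 Related Work

The inexactness criterion, the line search and the argument of Lemma 1 follow Lee and Wright [7]. Their analysis applies to general data and to nonconvex losses. It bounds the effect of the metric through its extreme eigenvalues, and so does not register spectral decay. Other randomized block Newton methods for regularized problems appear in [4, 5].

The closest result is that of Qu, Richtárik, Takáč and Fercoq [16], who analyze exact proximal steps with random principal submatrices. Their regularized rate is weaker than their smooth rate, and they suggest that the difference is an artifact of the analysis. On model (2), their regularized rate is about $qn^{1-a}$. Theorem 1 shows that for large blocks nearly all of this loss can be removed. Theorem 2 shows that a part of it is real.

For smooth problems, rates governed by the tail of the spectrum are known for volume sampling [17], determinantal sampling [12] and random sketches [3]. The benchmark $q^{-a}$ comes from [17, Theorem 3.10], which for a quadratic with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ gives the rate $\lambda_n/\sum_{j\ge\tau}\lambda_j$. These arguments rely on the block step being a linear projection, which fails for a general regularizer.

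For cyclic minimization of composite quadratics over disjoint blocks, [20] bounds the contraction factor by that of the linear method. Our comparison concerns blocks that overlap across iterations. Greedy rules, whose local convergence after active-set identification is studied in [15], lie outside the scope of Theorem 2.

Several ingredients of the proofs are borrowed. Sparse sign-preserving directions that satisfy a few linear equations were used for linearly constrained BCD by Tseng and Yun [19] and by Necoara and Patrascu [13]. Applying Carathéodory's theorem to aggregated groups, as in Step 4, is the recombination idea of [10]. Step 3 constructs a representation with bounded coefficients in the sense of Kashin [11], using a small-ball argument of the type in [6]. The new elements are the treatment of arbitrary column subsets in Lemma 4, the balance between exceptional directions and sampling probability, and the matching construction. To our knowledge, neither rate has appeared before.

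## 6 Conclusions

On Gaussian power-law data and with large blocks, most of the benefit of a Hessian metric survives every separable convex regularizer, under plain uniform sampling. The remaining loss is subpolynomial but unavoidable for samplings chosen from the data matrix. We determined the worst Q-linear rate up to a power of $(n/\tau)\log n$, for both general and quadratic regularizers.

Two questions remain open. For general regularizers, the worst-case number of iterations lies between $\mathcal E(1-1/a)$ and $\mathcal E(a-1)$, up to powers of $\Pi$, and we have not determined whether the worst single step can recur often enough to force the larger value. We also have not optimized the power of $\Pi$, which matters for small blocks.

## A Proof of Lemma 2

We use three published estimates.

**(S)** [2] A standard Gaussian $k\times k'$ matrix with $k\ge k'$ has smallest singular value at least $\sqrt k-\sqrt{k'}-t$, with probability at least $1-e^{-t^2/2}$.

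**(M)** [8] If $X$ is a standard Gaussian matrix with $k$ rows and $\mathcal K$ is a bounded set, then with probability at least $1-e^{-t^2}$,
$$\sup_{w\in\mathcal K}\big|\|Xw\|-\sqrt k\|w\|\big|\le C\big(\operatorname{width}(\mathcal K)+t\sup_{w\in\mathcal K}\|w\|\big),$$
where $\operatorname{width}$ denotes Gaussian width.

**(V)** [1, Theorem 5.1] Let a class of sets cut any $2n$ points in at most $M$ ways, and let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-\epsilon$, every set $E$ in the class satisfies
$$P_n(E)-P(E)\le2\sqrt{P_n(E)\log(4M/\epsilon)/n}.$$

Part (a) follows from the Gaussian tail bound and a union bound over at most $n^3$ entries, with failure probability at most $n^{-3}$.

For (b) and (c), let $\Gamma_h$ consist of the $m_h\le2^h$ rows of $\Gamma$ with indices in $[2^h,2^{h+1})$. The unit $\ell_1$ ball has Gaussian width $O(\sqrt\ell)$. By (M) and a union bound over the $O(\ell)$ bands, with probability at least $1-n^{-3}$,
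$$\big|\|\Gamma_hw\|-\sqrt{m_h}\|w\|\big|\le C_3\sqrt\ell\,\|w\|_1\quad\text{for all $h$ and $w$},\tag{21}$$
where $C_3\ge1$ is an absolute constant. Hence
$$\|A_{>r}w\|^2\le\sum_{h:\,2^{h+1}>r+1}2^{1-ha}\big(2^h\|w\|^2+C_3^2\ell\|w\|_1^2\big).$$
Summing the geometric series gives (b).

For (c), write $s=s(w)$. If $16C_3^2\ell s\le n$, choose $h$ with $4C_3^2\ell s\le2^h<8C_3^2\ell s$. Then $m_h=2^h$, and (21) gives
$$\|Aw\|^2\ge2^{-(h+1)a}\,2^{h-2}\|w\|^2\ge C^{-1}(\ell s)^{1-a}\|w\|^2.$$
If $16C_3^2\ell s>n$, apply (S) to the first $2n$ rows of $\Gamma$. Except with exponentially small probability, their smallest singular value is at least $\sqrt n/3$. Then
$$\|Aw\|^2\ge(2n)^{-a}\,\frac n9\,\|w\|^2\ge C^{-1}(\ell s)^{1-a}\|w\|^2.$$

For (d), half-spaces in $\mathbb R^R$ have VC dimension $R+1$. By Sauer's lemma, intersections of $J$ slabs cut $2n$ points in at most $(2n+1)^{2J(R+1)}$ ways. Apply (V) with $\epsilon=n^{-5}$ to each of the $n^2$ pairs $(R,J)$. If $P(E)\le1/n$, the number $N$ of columns in $E$ satisfies $N-1\le C\sqrt{NJR\ell}$, so $N\le C_0JR\ell$.

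The failure probabilities sum to at most $n^{-2}$. ∎
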